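# Strategyproof Regression from Multiple Data Sources Is Exactly Dictatorial

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is strategyproof if no data source can obtain a better fit to its own data by misreporting its labels. Dekel, Fischer and Procaccia conjectured that linear regression with absolute loss admits no useful algorithm of this kind once there are two parameters and three points per source. Every strategyproof algorithm that can output every model should be a *dictatorship*, which always returns a best fit to one fixed source.

Special inputs give simple exceptions. In this work we prove the conjecture for worst-case inputs and for typical ones. For any number of sources, we construct inputs with three points per source on which only dictatorships exist. For large samples from a common input distribution, we show that dictatorship is forced if and only if the distribution is not concentrated on two complementary subspaces. The conclusion is exact at finite sample size and needs no continuity or accuracy assumption. The result for sampled inputs also holds for the Huber loss and for every loss $|\xi|^p$ with $p\ge1$, $p\neq2$.

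## 1 Introduction

Training data often comes from parties who care about the resulting model. Store managers, for example, may report the demand figures from which their own deliveries are later predicted. Such sources have a reason to distort their labels. *Strategyproof* learning removes that reason by making truthful reporting optimal, whatever the other sources do.

Dekel et al. (2010) showed that this is achievable for regression with absolute loss if each source holds one point. It is also achievable for sources with many points if the model is a constant, or a line through the origin. Beyond these cases they expected an impossibility.

> **Conjecture (Dekel, Fischer and Procaccia).** For homogeneous linear functions on $\mathbb R^d$ with $d\ge2$, absolute loss, and $m\ge3$ points per source, every strategyproof and surjective mechanism is a dictatorship.

The inputs are public in this model, so a mechanism may be tailored to them, and on some inputs the conclusion fails (Proposition 1). Two questions remain. Can three points per source force dictatorship? And is dictatorship forced on the data sets that one obtains by sampling?

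We answer both questions affirmatively, for any number of sources. The main obstacle is that a source with finitely many points has few possible preferences, and different sources have different ones. Large samples only approximate the rich preference domains of social choice theory, which at first gives only approximate dictatorship. We show that the approximation holds at every scale, and that this forces its error to be zero. A local notion of power, *ownership*, then lets us treat the sources one at a time.

## 2 Preliminaries and related work

### 2.1 Strategyproof regression

There are $n\ge2$ sources, called *agents*, and $d\ge2$ parameters. Agent $i$ has public inputs $x_{i1},\dots,x_{im}\in\mathbb R^d$, the rows of a matrix $X_i$, and private labels $y_i\in\mathbb R^m$. Her loss for a model $w\in\mathbb R^d$ is
$$L_i(w;y_i)=\sum_{j=1}^m\ell\big(\langle x_{ij},w\rangle-y_{ij}\big).$$
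Throughout, $\ell$ is even, convex, non-constant, and twice continuously differentiable outside a finite set. The absolute loss is $\ell(\xi)=|\xi|$.

For fixed inputs, a *mechanism* is an arbitrary map $f:(\mathbb R^m)^n\to\mathbb R^d$. It is *strategyproof* if
$$L_i\big(f(y);y_i\big)\le L_i\big(f(y_i',y_{-i});y_i\big)\qquad\text{for all } i,\ y,\ y_i'.$$
It is *onto* if its range is $\mathbb R^d$. It is a *dictatorship* if there is an agent $i$ such that $f(y)$ minimizes $L_i(\cdot\,;y_i)$ for every $y$.

A report has *peak* $t$ if $t$ is the unique minimizer of its loss. We write $[t]$ for the noiseless report $X_it$. Being onto is a weak requirement: it holds whenever $f([t],\dots,[t])=t$ for all $t$.

**Known mechanisms.** Most work on regression concerns one point per agent. Strategyproof mechanisms for this case include least absolute deviations (Dekel et al., 2010) and resistant lines and hyperplanes (Perote and Perote-Peña, 2004; Chen et al., 2018). Huang et al. (2026) showed that the best deterministic approximation ratio for the squared error is $d+1$. For many points per agent, Dekel et al. gave a 3-approximation for the two one-parameter classes above. Meir et al. (2012) proved impossibility results for classification with suitably constructed concept classes.

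### 2.2 Dictatorship theorems

Gibbard (1973) and Satterthwaite (1975) proved dictatorship for unrestricted preferences. Border and Jordan (1983) and Zhou (1991) proved it for quadratic preferences in at least two dimensions. Separable preferences, in contrast, permit coordinatewise voting (Border and Jordan, 1983; Barberà et al., 1993). Nehring and Puppe (2010) give a connectivity criterion for dictatorship on finite spaces, similar in spirit to our condition on the input distribution.

These theorems do not cover our setting. Under absolute loss, an agent's level sets are polytopes whose facet normals come from a fixed finite set, and this set depends on the agent. The usual reduction from many agents to two (Aswal et al., 2003) assumes a common domain.

**Techniques from earlier work.** We use the option sets of Barberà and Peleg (1990), and we probe them with very elongated level sets, as Zhou (1991) does. Lemma 3 is a variant of these classical results. Appendix C also uses the nearest-point argument of Bony (1969). All needed statements are proved below.

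## 3 Dictatorship in multisource regression

Our proofs rest on a pointwise version of dictatorship.

**Definition 1 (Ownership).** Agent $i$ *owns* $t\in\mathbb R^d$ in a mechanism $f$ if $f(y)=t$ implies that $t$ minimizes $L_i(\cdot\,;y_i)$.

A dictator owns every point. Conversely, it suffices that every point has some owner. If nobody owned everything, each agent could report a peak that she does not own, and the outcome would have no owner.

### 3.1 The role of the inputs

We first record when dictatorship can be avoided.

**Proposition 1.** *Suppose that every $X_i$ has rank $d$. A strategyproof, onto, non-dictatorial mechanism exists in each of the following cases.*

*(a) All inputs lie in $V_1\cup V_2$, where $\mathbb R^d=V_1\oplus V_2$ and $V_1,V_2\ne\{0\}$.*

*(b) The loss is $\ell(\xi)=\xi^2$.*

*(c) The loss is absolute, $d=2$, the vectors $x_{11},x_{21}$ form a basis with dual basis $u_1,u_2$, and $\sum_{j\ge2}|\langle x_{ij},u_i\rangle|\le1$ for $i=1,2$.*

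*Proof.* In (a) and (b) there are linear coordinates $w=(w',w'')$ in which every loss of agents 1 and 2 is a function of $w'$ plus a function of $w''$. In (b) they come from diagonalizing the two Gram matrices simultaneously. Take $w'$ from a minimizer for agent 1 and $w''$ from a minimizer for agent 2, using $t$ as the minimizer for $[t]$. Each of the two agents then gets an optimal value of the only part that she influences.

In (c), output $y_{11}u_1+y_{21}u_2$. Agent $i\in\{1,2\}$ can move the outcome only along $u_i$. Along this direction the slope of her first term dominates the others, so fitting her first label is optimal.

These mechanisms are onto, and each of agents 1 and 2 can always send the outcome arbitrarily far away. Sets of minimizers are bounded, so there is no dictator. ∎

Case (c) includes a nonempty open set of inputs for every $m$. It also includes all rank-two planar inputs with $m=2$: order the inputs so that $|\det(x_{11},x_{21})|$ is maximal. Thus the conjecture cannot hold for all inputs, and two points do not suffice in the plane.

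### 3.2 Theoretical analysis

#### 3.2.1 Assumptions and sampling model

The inputs of agent $i$ are the first $m$ terms of an i.i.d. sequence from a distribution $\rho_i$ with finite second moment. The sequences of different agents may be dependent, or even identical. The mechanism may be chosen after seeing the inputs.

A set $S\subseteq\mathbb R^d$ is *irreducible* if it is not contained in $V_1\cup V_2$ for any decomposition $\mathbb R^d=V_1\oplus V_2$ with $V_1,V_2\ne\{0\}$. Examples are the support of any density, the cube $\{0,1\}^d$, and the inputs $(1,z)$ of simple linear regression when $z$ takes at least three values.

The loss is *ill-conditioned* if it has a kink, or if for every $\varepsilon>0$ there are non-exceptional points $\xi_0,\xi_1$ with $\ell''(\xi_0)<\varepsilon\,\ell''(\xi_1)$. This covers the absolute, $\varepsilon$-insensitive, Huber and log-cosh losses, and $|\xi|^p$ for all $p\ge1$ except $p=2$.

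#### 3.2.2 Sampled inputs

We begin with a common input distribution, for which we obtain a characterization.

**Theorem 1 (Homogeneous inputs).** *Let $\ell$ be ill-conditioned, and let $\rho_1=\dots=\rho_n$ have a support $S$ that spans $\mathbb R^d$. Almost surely, for all sufficiently large $m$, the following are equivalent:*

1. *every strategyproof and onto mechanism is a dictatorship;*
2. *$S$ is irreducible.*

**Discussion.** Unless the task decomposes into separate regression problems, a truthful learner that recovers noiseless models must fit one source. It can use the other $n-1$ sources only to break ties. In particular, corrupting that one source moves the output arbitrarily far. Without incentive constraints, learning can tolerate a corrupted minority of sources (Konstantinov et al., 2020). By Proposition 1(b), the squared loss is the only exception among the losses $|\xi|^p$, $p\ge1$.

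The dictatorship statement requires only that the distributions overlap.

**Theorem 2 (Heterogeneous inputs).** *Let $\ell$ be ill-conditioned, and let $S=\bigcap_i\operatorname{supp}\rho_i$ be irreducible. Almost surely, for all sufficiently large $m$, every strategyproof mechanism $f$ has the following properties:*

1. *every interior point of the range of $f$ is owned by some agent;*
2. *if $f$ is onto, then it is a dictatorship.*

*If the supports are bounded, this holds for a given $m$ outside an event of probability $Ce^{-cm}$, where $C,c>0$ depend only on $\ell,\rho_1,\dots,\rho_n$.*

**Discussion.** The first property also restricts mechanisms that output only models of bounded norm. Whenever the output is interior to the range, it is an exact empirical risk minimizer of a single source.

**Proof sketch.** First, labels can be chosen so that an agent's preferences near her peak closely imitate a prescribed norm. Agents who imitate the same norm behave like one approximately truthful player. Second, we show that an approximately truthful two-player rule is locally an exact dictatorship. Third, we apply this to one agent against all the others. Either she owns the point in question, or we can freeze her report and continue with fewer agents. The full proof is in Appendices A and B.

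#### 3.2.3 Three points per agent

**Theorem 3 (Three points suffice).** *Let $\ell$ be the absolute loss. For all $n\ge2$, $d\ge2$ and $m\ge3$, there are nonzero inputs for which every strategyproof and onto mechanism is a dictatorship.*

**Discussion.** This covers the whole parameter range of the conjecture. The inputs that we construct span a plane. Theorem 2 supplies examples of full rank for larger $m$.

**Proof sketch.** Three points give an agent very thin level sets along two axes. Each agent's axes are tilted slightly from those of her predecessor, and her level sets are much thinner. Suppose that the later agents can move the outcome slightly away from the first agent's peak. The tilt then lets them steer it in a spiral around that peak, and so reach a whole neighborhood. This gives the same alternative as before. The full proof is in Appendix C.

## 4 Conclusion

We proved the dictatorship conjecture of Dekel, Fischer and Procaccia for worst-case inputs with three points per source, and for large sampled data sets. For a common input distribution, we determined exactly when it holds.

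Our bound on the sample size comes from compactness and is not explicit. Theorem 2 also does not cover disjoint supports, or non-quadratic losses that are both smooth and strongly convex. We do not characterize randomized mechanisms that are truthful only in expectation.

## References

- Aswal, N., Chatterji, S., and Sen, A. Dictatorial domains. *Economic Theory*, 2003.
- Barberà, S., Gul, F., and Stacchetti, E. Generalized median voter schemes and committees. *Journal of Economic Theory*, 1993.
- Barberà, S. and Peleg, B. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
- Bony, J.-M. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier*, 1969.
- Border, K. C. and Jordan, J. S. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 1983.
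- Chen, Y., Podimata, C., Procaccia, A. D., and Shah, N. Strategyproof linear regression in high dimensions. *EC*, 2018.
- Dekel, O., Fischer, F., and Procaccia, A. D. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76:759–777, 2010.
- Gibbard, A. Manipulation of voting schemes: a general result. *Econometrica*, 1973.
- Huang, Y., Pan, Y., Mitzenmacher, M., Tambe, M., and Chen, Y. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
- Konstantinov, N., Frantar, E., Alistarh, D., and Lampert, C. H. On the sample complexity of adversarial multi-source PAC learning. *ICML*, 2020.
- Meir, R., Procaccia, A. D., and Rosenschein, J. S. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.
- Nehring, K. and Puppe, C. Abstract Arrowian aggregation. *Journal of Economic Theory*, 2010.
- Perote, J. and Perote-Peña, J. Strategy-proof estimators for simple regression. *Mathematical Social Sciences*, 2004.
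- Satterthwaite, M. A. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.
- Zhou, L. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies*, 1991.

---

# Appendix

**Contents**

- A: Ownership and rigid lists
- B: Proof of Theorems 1 and 2
- C: Proof of Theorem 3

## A Ownership and rigid lists

An agent *switches* when she changes her report and the other reports stay fixed. By strategyproofness, the new outcome is at least as good as the old one according to her new report. Freezing the first report gives a strategyproof mechanism $f(y_1,\cdot)$ for the remaining agents. Adding $X_it$ to a report translates its loss by $t$.

**Lemma 1.** *Let $f$ be strategyproof.*

*(a) If the outcome is $t$ and an agent switches to a report with peak $t$, the outcome remains $t$. Hence, if $t$ is in the range and all reports have peak $t$, the outcome is $t$.*

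*(b) Suppose that the agents other than $i$ have reports with peak $t$ against which $i$ can obtain every point near $t$. Then $i$ owns $t$.*

*(c) If $y_1$ has peak $t$ and $i$ owns $t$ in $f(y_1,\cdot)$, then $i$ owns $t$ in $f$.*

*Proof.* Part (a) is immediate from strategyproofness. For (b), start from any profile with outcome $t$ and switch the other agents to the given reports. The outcome remains $t$, so $t$ is a local minimizer of agent $i$'s loss. By convexity it is a global one. For (c), start from any profile with outcome $t$ and switch agent 1 to $y_1$. ∎

**Definition 2.** Consider an ordered list of agents, each of whom has some report with a peak. A list of one agent is *rigid*. A longer list is rigid if the list without agent 1 is rigid and, for every strategyproof $f$ and every interior point $t$ of its range, one of the following holds:

- **(R1)** agent 1 owns $t$;
- **(R2)** for some $y_1$ with peak $t$, the point $t$ is interior to the range of $f(y_1,\cdot)$.

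**Lemma 2.** *For a rigid list, every interior point of the range of a strategyproof mechanism has an owner. If the mechanism is onto, it is a dictatorship.*

*Proof.* For one agent, the first claim is Lemma 1(b). For longer lists it follows from (R1), or from (R2), induction and Lemma 1(c).

Let $f$ be onto, and suppose that every agent $i$ fails to own some point $t_i$. Let each $i$ give a report with peak $t_i$. The outcome is owned by some agent $i$, so it equals $t_i$, a contradiction. Hence some agent owns every point, and she is a dictator. ∎

## B Proof of Theorems 1 and 2

### B.1 Tools and notation

An irreducible set $S$ spans $\mathbb R^d$. Fix a basis $a_1,\dots,a_d\in S$ with dual basis $u_1,\dots,u_d$. Join two indices $k\ne l$ by an edge if some $x\in S$ has $\langle x,u_k\rangle\ne0$ and $\langle x,u_l\rangle\ne0$. This graph is connected, because a partition with no crossing edge would place $S$ in two complementary subspaces. Let $S_0$ consist of the basis and one such $x$ for each edge.

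Set $q=1$ if $\ell$ has a kink, and $q=2$ otherwise. Let $\mathcal G$ be the countable family of norms
$$\phi(v)=\Big(\sum_{k=1}^d\alpha_k|\langle b_k,v\rangle|^q\Big)^{1/q},$$
where $b_1,\dots,b_d$ is a basis contained in $S_0$ and the $\alpha_k$ are positive integers. An *axis* is a line spanned by a dual vector of such a basis. In this appendix, $\|\cdot\|$ is the norm with basis $(a_k)$ and unit weights, and $D(c,r)$ is its closed ball. The Euclidean norm is $|\cdot|$.

A *type* is a pair $(\phi,t)$ of a norm and a peak. Let $\mathcal G'\subseteq\mathcal G$ contain $\|\cdot\|$, and let $\Omega\subseteq\mathbb R^d$. A *$\kappa$-rule* on $\mathcal G'\times\Omega$ is a map $F$ from the types of two players to $\mathbb R^d$ with the following properties.

- **(U)** If both peaks equal $t$, the outcome is $t$.
- **(S)** If a player of type $(\phi,t)$ receives $g$, and could obtain $g'$ by changing her type, then $\phi(g-t)\le\kappa\,\phi(g'-t)$.

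We write $F(t_1,t_2)$ when both norms are $\|\cdot\|$.

**Lemma 3.** *Every $1$-rule on $\mathcal G\times\mathbb R^d$ always outputs the peak of one fixed player.*

**Lemma 4.** *There are a finite $\mathcal G_0\subseteq\mathcal G$ and $\kappa>1$ with the following property. For every open $\Omega$, every $\kappa$-rule $F$ on $\mathcal G_0\times\Omega$ and every $c\in\Omega$, there is $i\in\{1,2\}$ such that $F(t_1,t_2)=t_i$ for all $t_1,t_2$ near $c$.*

A report $y$ of agent $i$ *$\lambda$-imitates* $\phi$ if, for all $z$ near $0$ and all $v\in\mathbb R^d$,
$$L_i(v;y)\le L_i(z;y)\quad\Longrightarrow\quad\phi(v)\le\lambda\,\phi(z).\tag{1}$$
Taking $z=0$ shows that $y$ has peak $0$.

**Lemma 5.** *Under the assumptions of Theorem 2, fix an agent, $\phi\in\mathcal G$ and $\lambda>1$. Almost surely, for all large $m$, the agent has a report that $\lambda$-imitates $\phi$. For bounded support, this holds for a given $m$ outside an event of probability $Ce^{-cm}$.*

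### B.2 Proof of the theorems

Theorem 1 follows from Theorem 2 and Proposition 1(a), since almost surely every $X_i$ eventually has rank $d$. We prove Theorem 2.

**Step 1.** Take $\mathcal G_0$ and $\kappa$ from Lemma 4, and set $\lambda=\kappa^{1/n}$. By Lemma 5 and a finite union bound, we may assume that each agent $i$ has a report $y_i^\phi$ that $\lambda$-imitates $\phi$, for every $\phi\in\mathcal G_0$. Choose $r_0>0$ such that (1) holds for all these reports whenever $\phi(z)\le r_0$.

**Step 2.** Consider any sublist of at least two agents, renumbered from 1. Let $f$ be a strategyproof mechanism for them, and let $c$ be interior to its range. Choose an open ball $\Omega\ni c$ inside the range, so small that $\kappa\,\phi(t-s)\le r_0$ for all $s,t\in\Omega$ and $\phi\in\mathcal G_0$. Define
$$F\big((\phi,t),(\psi,s)\big)=f\Big(y_1^\phi+X_1t,\ \big(y_i^\psi+X_is\big)_{i\ge2}\Big).$$
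Thus player 1 represents agent 1, and player 2 represents all other agents. Property (U) follows from Lemma 1(a).

For (S), let a player have type $(\psi,s)$, let her opponent have peak $t$, and let $g'$ be the outcome of a deviation. Since $t$ is itself such an outcome, it suffices to treat the case $\psi(g'-s)\le\psi(t-s)$. Start at the deviation and switch this player's agents, one at a time, to their reports for $(\psi,s)$. By (1), each switch multiplies the $\psi$-distance from the outcome to $s$ by at most $\lambda$. This distance stays at most $\kappa\,\psi(t-s)\le r_0$, so (1) applies throughout. Hence $F$ is a $\kappa$-rule.

**Step 3.** Apply Lemma 4 at $c$. If $i=1$, then $F(t,c)=t$ for all $t$ near $c$, and Lemma 1(b) gives (R1). If $i=2$, then $F(c,s)=s$ for all $s$ near $c$, which gives (R2). By induction on its length, every sublist is rigid. Lemma 2 completes the proof. ∎

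### B.3 Proof of Lemma 3

Let $O(\theta)$ be the set of outcomes that player 2 can obtain when player 1 has type $\theta$. By (U), it contains the peak of $\theta$. It is closed, because by (S) player 2 obtains any point of its closure by reporting that point as her peak. Everything below also holds with the players exchanged.

**Step 1.** Let $\theta=(\phi,t)$ and $z\in O(\theta)$. Suppose that the segment $[z,z']$ is parallel to an axis, and that $\phi(\cdot-t)$ strictly decreases from $z$ to $z'$. We claim:

- (i) $[z,z']\subseteq O(\theta)$;
- (ii) for every type $\theta'$, if $z'\in O(\theta')$ then $z\in O(\theta')$.

Take a basis that defines this axis. Let $\psi_N\in\mathcal G$ have weight 1 on the basis vector that does not vanish on the axis, and weight $N$ on the others. Suppose that $w\in O(\theta')$ and that $w-s$ lies on the axis. By (S), the outcomes $g_N=F(\theta',(\psi_N,s))$ satisfy $\psi_N(g_N-s)\le\psi_1(w-s)$. Therefore
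$$\text{a subsequence of } g_N \text{ converges to a point of } O(\theta')\cap[w,2s-w].\tag{2}$$

For (i), suppose that $w'\in[z,z']$ is not in $O(\theta)$. Let $w$ be the last point of $[z,w']$ in $O(\theta)$, and let $s=(w+w')/2$. With $\theta'=\theta$, the limit in (2) must be $w$. Player 1 could obtain $s$ by (U), so $\phi(w-t)\le\phi(s-t)$. This contradicts strict decrease.

For (ii), suppose that $z\notin O(\theta')$. Let $w$ be the first point of $[z,z']$ in $O(\theta')$, and let $s=(z+w)/2$. Again the limit in (2) is $w$. By (i), $F(\theta,(\psi_N,s))=s$. Player 1 does not gain by changing from $\theta$ to $\theta'$, so $\phi(s-t)\le\phi(w-t)$. This also contradicts strict decrease.

**Step 2.** The set $O(\phi,t)$ does not depend on $\phi$. Indeed, let $z\in O(\phi,t)$. Walk from $z$ to $t$ by setting the coordinates of $z-t$ to zero one at a time, using the basis of $\phi$. By (i), the walk lies in $O(\phi,t)$. Applying (ii) backwards from $t$ gives $z\in O(\phi',t)$ for every $\phi'$.

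We now write $O(t)$. For the norm $\|\cdot\|$, the last nontrivial leg of the walk shows that if $O(t)\ne\{t\}$, then $t+hu_k\in O(t)$ for some $k$ and some $h\ne0$.

**Step 3.** If $O(t)\ne\{t\}$, then $O(t)$ contains a nontrivial segment from $t$ in each of the directions $\pm u_1,\dots,\pm u_d$.

To see this, take an edge $kl$ with its vector $x\in S_0$. On the plane spanned by $u_k$ and $u_l$, the functionals $a_k,a_l,x$ are pairwise independent. Any two of them form a basis together with the remaining $a_j$. Their kernels in the plane are therefore three axes, any two of which belong to a common basis. Choose nonzero vectors $v_1,v_2,v_3$ on these axes with $v_1+v_2+v_3=0$. Two of them are multiples of $u_k$ and $u_l$.

Suppose that $t+hv_1\in O(t)$. The segment from this point to $t-hv_2$ is parallel to $v_3$. For a norm whose basis has $v_1$ and $v_2$ on its axes,
$$\phi\big((1-\mu)hv_1-\mu hv_2\big)^q=A(1-\mu)^q+B\mu^q,$$
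and we can make $A/B$ arbitrarily large. This function then strictly decreases on any prescribed interval $[0,\mu_0]$ with $\mu_0<1$. By (i), Step 2 and closedness, $t-hv_2\in O(t)$.

The same holds for every ordered pair of indices. Repeating it gives all six points $t\pm hv_j$. Connectivity of the graph, followed by (i), proves the claim.

**Step 4.** Say that player 1 *wins at* $t$ if $O(t)=\{t\}$, and define this symmetrically for player 2. Let $t_1\ne t_2$ and $g=F(t_1,t_2)$.

Suppose that $g\ne t_2$. By (S), $F(g,t_2)=g$, so $g$ is a point of $O(g)$ nearest to $t_2$. A short step in one of the directions $\pm u_k$ would bring it closer. By Step 3, player 1 therefore wins at $g$. Likewise, if $g\ne t_1$, then player 2 wins at $g$.

Since $\|g-t_1\|\le\|t_2-t_1\|$, the points at which somebody wins are dense. The two players cannot win at two distinct points, as they could report these points simultaneously. Hence one player wins on a dense set. Her sets of obtainable outcomes are closed and contain this set, so she always obtains her peak. ∎

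### B.4 Proof of Lemma 4

**Step 1.** Enumerate $\mathcal G$, starting with $\|\cdot\|$, and let $\mathcal G_R$ consist of the first $R$ norms. We claim that, for some integer $R$, every $(1+1/R)$-rule on $\mathcal G_R\times D(0,R)$ has a player $i$ with
$$\|F(t_1,t_2)-t_i\|\le\tfrac1{10}\qquad\text{for all }t_1,t_2\in D(0,1).\tag{3}$$

Otherwise, choose a counterexample $F_R$ for every $R$. At any fixed pair of types, the outcomes of $F_R$ are defined for large $R$, and they are bounded by (U) and (S). Their pointwise limit along a free ultrafilter is a $1$-rule on $\mathcal G\times\mathbb R^d$. By Lemma 3 it always outputs the peak of one player, say player 2.

Let $\delta=1/100$, and let $\Lambda\subset D(0,6)$ be a finite $\delta$-net of this ball. For some $R\ge6$, we have $\|F_R(s_1,s_2)-s_2\|\le\delta$ for all $s_1,s_2\in\Lambda$.

Given $t_1,t_2\in D(0,1)$, choose $s_2\in\Lambda$ within $\delta$ of $t_2$, and put $g=F_R(t_1,s_2)$. Then $\|g-t_1\|\le2\|s_2-t_1\|$, so $g\in D(0,6)$. Choose $s_1\in\Lambda$ within $\delta$ of $g$. By (S), $\|F_R(s_1,s_2)-s_1\|\le2\delta$. Hence $\|s_1-s_2\|\le3\delta$ and $\|g-t_2\|\le5\delta$. Property (S) for player 2 now gives $\|F_R(t_1,t_2)-t_2\|\le10\delta$. Thus $F_R$ satisfies (3), a contradiction.

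Fix an $R$ for which the claim holds, and set $\mathcal G_0=\mathcal G_R$ and $\kappa=1+1/R$.

**Step 2.** Choose $r>0$ with $D(c,(R+1)r)\subseteq\Omega$. Properties (U) and (S) are invariant under translation and dilation. So every ball $D(s,r')$ with $s\in D(c,r/2)$ and $r'\le r$ has a *leader*: a player $i$ such that $\|F(t_1,t_2)-t_i\|\le r'/10$ for all $t_1,t_2$ in the ball.

Two nested balls of radii $r'$ and $2r'$ have the same leader. Otherwise, antipodal points of the smaller ball would give $2r'\le3r'/10$. Hence all balls $D(s,2^{-k}r)$ with $s\in D(c,r/2)$ and $k\ge1$ have the same leader as $D(c,r)$, say player 2.

**Step 3.** Let $t,s\in D(c,r/2)$ and $g=F(t,s)$. Then $\|g-s\|\le r/10$, so $g\in\Omega$, and (S) gives $F(g,s)=g$. If $g\ne s$, choose $k\ge1$ with
$$2^{-k-1}r<\|g-s\|\le2^{-k}r.$$
Since player 2 leads on $D(s,2^{-k}r)$, we get $\|g-s\|=\|F(g,s)-s\|\le2^{-k}r/10$, a contradiction. Hence $F(t,s)=s$. ∎

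### B.5 Proof of Lemma 5

We drop the agent's index. Let $\phi$ have basis $(b_k)$ and weights $(\alpha_k)$. Choose $\zeta\in(0,1/4)$ with $(1+4\zeta)/(1-4\zeta)\le\lambda$. We write $1\pm\zeta$ for a factor in $[1-\zeta,1+\zeta]$.

**Step 1.** Choose disjoint balls $U_k$ around the $b_k$, so small that
$$\sum_k\alpha_k|\langle z_k,v\rangle|^q=(1\pm\zeta)\,\phi(v)^q\qquad\text{for all }z_k\in U_k\text{ and all }v.$$
Let $\pi=\min_k\rho(U_k)>0$. Consider the event that every $U_k$ contains at least $\pi m/2$ inputs and that $\sum_j|x_j|^2\le Am$. For a sufficiently large constant $A$, the strong law of large numbers shows that this event almost surely holds for all large $m$. For bounded support, the second condition always holds, and Hoeffding's inequality gives the exponential bound for the first. We work on this event, with deterministic constants in $O(\cdot)$.

Put $M=\lfloor\pi m/(2\max_k\alpha_k)\rfloor$. Declare $M\alpha_k$ inputs in each $U_k$ *active*, and all other inputs inactive. Averaging the last display gives
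$$\sum_{j\text{ active}}|\langle x_j,v\rangle|^q=(1\pm\zeta)\,M\phi(v)^q.\tag{4}$$
Choose signs $\sigma_j$ such that $|\sum\sigma_jx_j|\le\sqrt{Am}$, separately over the active and the inactive inputs. For this, give each new term a nonpositive inner product with the preceding sum.

**Step 2.** We construct labels such that, for some $c_0>0$ and all $v$ near $0$,
$$L(v;y)-L(0;y)=(1\pm4\zeta)\,c_0\,\phi(v)^q.\tag{5}$$

Suppose first that $\ell$ has a kink at $\xi_1$, where its slope jumps by $2\gamma>0$. Let $\xi_0$ be a point of differentiability. Set $y_j=-\sigma_j\xi_1$ for active inputs and $y_j=-\sigma_j\xi_0$ for inactive ones. Since $\ell$ is even,
$$L(v;y)-L(0;y)=\gamma\sum_{j\text{ active}}|\langle x_j,v\rangle|+\langle\beta,v\rangle+o(|v|)\qquad(v\to0),$$
where $|\beta|=O(\sqrt m)$ by the choice of signs. For large $m$, (4) gives (5).

Suppose now that there is no kink. Choose $\xi_0,\xi_1$, independently of $m$, with $\ell''(\xi_1)>0$ and
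$$\ell''(\xi_0)\,Am\,|v|^2\le\zeta\,\ell''(\xi_1)\,M\phi(v)^2\qquad\text{for all }v\text{ and all large }m.$$
Start from the same labels as above. The gradient $\beta$ of the loss at $0$ satisfies $|\beta|=O(\sqrt m)$. Let $H=\sum_{j\text{ active}}x_jx_j^\top$. By (4), $H^{-1}$ has norm $O(1/m)$. Change each active label so that
$$\ell'(-y_j)=\sigma_j\ell'(\xi_1)-\langle x_j,H^{-1}\beta\rangle.$$
Since $\ell''(\xi_1)>0$, this is possible for large $m$ with changes of size $O(m^{-1/2})$. The gradient at $0$ now vanishes. As $m\to\infty$, the active inputs contribute $(1+o(1))\,\ell''(\xi_1)H$ to the Hessian. The contribution of the inactive inputs is bounded by the choice of $\xi_0$. Taylor's theorem gives (5) with $c_0=\ell''(\xi_1)M/2$.

**Step 3.** Suppose that (5) holds on $\{\phi\le r\}$, and let $\phi(z)<r/\lambda$. If (1) failed at $v$, some $v'\in[0,v]$ would satisfy $\lambda\phi(z)<\phi(v')\le r$. By convexity, $L(v';y)\le L(z;y)$. This contradicts (5) and the choice of $\zeta$. ∎

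## C Proof of Theorem 3

### C.1 Tools and notation

The loss is now absolute. It suffices to treat $d=2$. For larger $d$, pad the inputs with zeros and project the outcome onto its first two coordinates. The projected mechanism is strategyproof and onto, and its dictator is a dictator of the original mechanism.

A *cell* of an agent is a sublevel set of the loss of a report with peak $0$. Every nonzero multiple of a cell is a cell, since $L_i(hv;hy)=|h|\,L_i(v;y)$.

A list of agents $j,\dots,k$ *confines* a vector $x$ to a set $T$ if they have cells with
$$x\in K_k\subseteq K_{k-1}\subseteq\dots\subseteq K_j\subseteq T.$$
Suppose that this holds and that the current outcome is $s+hx$ with $h>0$. Let the agents switch in the order $k,\dots,j$, with agent $i$ using a report that has peak $s$ and sublevel set $s+hK_i$. The outcome lies in this set before her switch, and hence also after it. In the end, all these agents have peak $s$ and the outcome lies in $s+hT$.

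**Lemma 6.** *Consider a list of agents whose inputs have rank two, and use linear coordinates in which $L_1(w;0)=\|w\|:=|w_1|+|w_2|$. Let $0<\tau\le1/4$ and $\eta=\tau/100$. Suppose that:*

1. *the agents after agent 1 form a rigid list;*
2. *for each $e\in\{\pm(1,\tau),\pm(-\tau,1)\}$, they confine some $x$ with $\|x+e\|\le\eta$ to the set $\{\mu e+u:|\mu|\le1,\ \|u\|\le\eta\}$.*

*Then the whole list is rigid.*

### C.2 Proof of the theorem

By Lemma 2, it suffices to construct a rigid list of $n$ agents. We prove the following stronger claim by induction on $n\ge1$.

> For every basis $u,v$ of $\mathbb R^2$ and every $\delta>0$, there are a rigid list of $n$ agents, each with $m$ nonzero inputs of rank two, and vectors $u',v'$ within $\delta$ of $u,v$, such that the list confines $u'$ to the $\delta$-neighborhood of $[0,u]$ and $v'$ to the $\delta$-neighborhood of $[-v,v]$.

**Step 1.** Let $a,b$ be the basis dual to $u,v$, and write $w=\alpha u+\beta v$. For small $\varepsilon>0$, give agent 1 the inputs
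$$a,\qquad(1-\varepsilon^2)\,a,\qquad\text{and }m-2\text{ copies of }\frac{\varepsilon\,b}{m-2}.$$
With zero labels, her loss is $(2-\varepsilon^2)|\alpha|+\varepsilon|\beta|$. Let $K^v$ be the cell on which this is at most $\varepsilon(1+\varepsilon)$.

Now change the second label to $3(1-\varepsilon^2)$. For $\alpha\le3$, the loss exceeds its value at $0$ by
$$\varepsilon^2\max(\alpha,0)+(2-\varepsilon^2)\max(-\alpha,0)+\varepsilon|\beta|.$$
For $\alpha>3$, the excess is at least $3\varepsilon^2$. So this report has peak $0$. Let $K^u$ be the cell on which the excess is at most $\varepsilon^2(1+\varepsilon)$.

The interiors of $K^u$ and $K^v$ contain $[0,u]$ and $[-v,v]$, respectively. As $\varepsilon\to0$, the cells converge to these segments. Fix $\varepsilon$ so that they lie in the required $\delta$-neighborhoods. This proves the claim for $n=1$.

**Step 2.** Let $n>1$. In the coordinates $\big((2-\varepsilon^2)\alpha,\ \varepsilon\beta\big)$, we have $L_1(w;0)=\|w\|$, $u=(2-\varepsilon^2)(1,0)$ and $v=\varepsilon(0,1)$. Put
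$$\tilde u=(2-\varepsilon^2)(1,\tau),\qquad\tilde v=\varepsilon(-\tau,1).$$
Choose $\tau\in(0,1/4]$ so small that $\tilde u,\tilde v$ are within $\delta/2$ of $u,v$, and that $[0,\tilde u]$ and $[-\tilde v,\tilde v]$ lie in the interiors of $K^u$ and $K^v$.

Obtain agents $2,\dots,n$ from the induction hypothesis, applied to $\tilde u,\tilde v$ and a tolerance $\tilde\delta\le\delta/2$. For small $\tilde\delta$, their two chains of cells lie inside $K^u$ and $K^v$. So the full list has the required confinement property. For small $\tilde\delta$, rescaling and negating their chains also gives the second hypothesis of Lemma 6. Hence the full list is rigid. ∎

### C.3 Proof of Lemma 6

Let $f$ be strategyproof, and let its range contain the ball of radius $2r$ around $t_0$. Write $F(t,s)=f([t],[s],\dots,[s])$, and let $B(t)$ be the range of $f([t],\cdot)$.

When agent $i$ switches to $[s]$, the distance from the outcome to $s$ does not increase in the norm $L_i(\cdot\,;0)$. By equivalence of norms, there is a constant $C$ such that
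$$\|F(t,s)-s\|\le C\operatorname{dist}\big(s,B(t)\big).\tag{6}$$
Thus $B(t)=\{s:F(t,s)=s\}$, and this set is closed. It contains $t$ whenever $t$ is in the range of $f$. Steps 1–3 prove the following statement.

> **(∗)** If $\|t-t_0\|<r$ and $B(t)$ contains a point $z$ with $0<\|z-t\|<r$, then $t$ is interior to $B(t)$.

For these steps, translate so that $t=0$. Put $B=B(0)$ and $W=\{w:\|w\|<r\}$, so that $W$ lies in the range of $f$. The hypotheses are invariant under quarter turns. A *tangent vector* of $B$ at $z$ is a limit of $(g_k-z)/h_k$ with $g_k\in B$ and $h_k\to0^+$.

**Step 1.** At every $z\in B\cap W$ with $z_1>0$, there is a tangent vector within $\tau/25$ of $e=(-1,-\tau)$.

Take $x$ from the second hypothesis, and set $s=z-hx$. For small $h>0$, we have $s\in W$ and $s_1>0$. Start from a profile with first report $[0]$ and outcome $z=s+hx$. The other agents can switch to reports with peak $s$ so that the outcome becomes
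$$g=s+h(\mu e+u)\in B,\qquad|\mu|\le1,\quad\|u\|\le\eta.$$
By Lemma 1(a), agent 1 could now obtain $s$. Hence $\|g\|\le\|s\|$. If $\mu<0$, then
$$\|g\|\ge\|s\|+h\big(|\mu|(1-\tau)-\eta\big).$$
Therefore $\mu\ge-2\eta$. Since $g-z=h(-x+\mu e+u)$, we obtain
$$\Big\|\frac{g-z}{h(1+\mu)}-e\Big\|\le\frac{2\eta}{1+\mu}\le4\eta=\frac{\tau}{25}.$$
A convergent subsequence as $h\to0$ gives the tangent vector.

By symmetry, at every $z\in B\cap W$ with $z_2>0$, there is a tangent vector within $\tau/25$ of $(\tau,-1)$.

**Step 2.** Let $Q$ be the open positive quadrant. Suppose that $z\in B\cap W\cap Q$ and that $s=z-(a,b)\in\overline Q$, where $a\ge0$ and $b\ge a/2$. We claim that $s\in B$.

At each point of $B\cap W\cap Q$, Step 1 gives two tangent vectors $p$ and $p'$. Both coordinates of $p$ are negative, with $p_2/p_1<1/2$, while $p'_1>0>p'_2$. The cone that they span contains $(0,-1)$, and therefore also $v=-(a,b)$.

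Let $\gamma(\mu)=z+\mu v$, and let $\Delta(\mu)$ be the squared Euclidean distance from $\gamma(\mu)$ to $B$. Let $\mu_0\le1$ be maximal with $\gamma([0,\mu_0])\subseteq B$, and suppose that $\mu_0<1$. Then $\gamma(\mu_0)\in W\cap Q$. For all $\mu$ in some interval $[\mu_0,\mu_0+h_0]$, a nearest point $w\in B$ to $\gamma(\mu)$ therefore lies in $W\cap Q$.

The vector $\gamma(\mu)-w$ has a nonpositive inner product with every tangent vector at $w$, and hence with $v$. It follows that
$$\Delta(\mu+h)\le\Delta(\mu)+h^2|v|^2\qquad(h\ge0).$$
Summing over $N$ equal steps and letting $N\to\infty$ shows that $\Delta=0$ on this interval. This contradicts the choice of $\mu_0$, so $s=\gamma(1)\in B$.

**Step 3.** The set $B\cap W$ contains a nonzero point on a coordinate axis. Indeed, Step 2 lets us move from a point of $Q$ straight down to the horizontal axis, and the other quadrants are symmetric. By symmetry, we may assume that this point is $(0,b)$ with $b>0$.

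The tangent vector near $(\tau,-1)$ has a positive first coordinate. So there is $z\in B\cap W$ with $z_2>z_1>0$. Step 2 gives
$$[0,z_1]\times[0,z_2/2]\subseteq B.$$
This rectangle is a neighborhood of $0$ in $\overline Q$, and it contains a nonzero point of the next half-axis clockwise. Repeating the argument three more times covers all four quadrants. This proves (∗).

**Step 4.** If $t_0$ is interior to $B(t_0)$, then (R2) holds. Assume that it is not. We show (R1).

By (6), there is an open ball $U$ around $t_0$, of radius less than $r$, such that $\|F(t,s)-t\|<r$ for all $t,s\in U$. Let
$$Z=\{t\in U:\ F(t,s)=t\text{ for all }s\in U\}.$$
By (∗), every $t\in U\setminus Z$ is interior to $B(t)$. In particular, $t_0\in Z$. By Lemmas 2 and 1(c), every point of $U\setminus Z$ is also owned by an agent other than agent 1.

Strategyproofness for agent 1 gives
$$\|F(t,s)-t\|\le\operatorname{dist}(t,Z)\qquad\text{for all }t,s\in U.\tag{7}$$
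Hence $Z$ is closed in $U$.

Suppose that $t'\in U\setminus Z$. Let $t^*$ be the first point of $Z$ on the segment from $t'$ to $t_0$. Choose $t\in[t',t^*)$ strictly closer to $t^*$ than to $t'$, and let $I=[t,t']\subseteq U\setminus Z$. The set $I\cap B(t)$ is closed and contains $t$. By (7), it does not contain $t'$.

This set is also open in $I$. Let $s_0\in I\cap B(t)$, and let $s\in I$ be close to $s_0$. By (6), $F(t,s)$ lies in the open set $U\setminus Z$. It is therefore owned by an agent whose report is $[s]$, so $F(t,s)=s$.

This contradicts the connectedness of $I$. Hence $Z=U$, and $F(t,t_0)=t$ for all $t\in U$. By Lemma 1(b), agent 1 owns $t_0$. ∎
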